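\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{nb}[theorem]{Note}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lsae}{\mathcal{L}_{\mathrm{SAE}}}
\newcommand{\Lfree}{\mathcal{L}_{\mathrm{free}}}
\newcommand{\Lpca}{\mathcal{L}_{\mathrm{PCA}}}
\newcommand{\Ldict}{\mathcal{L}_{\mathrm{dict}}}
\DeclareMathOperator{\vol}{vol}

\title{Linearly Many Cells Suffice:\\ The Effective Spline Geometry of TopK Sparse Autoencoders}
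\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A TopK sparse autoencoder (SAE) of width $d$ is piecewise affine, and Budd et al.\ showed that its pieces form a power diagram with $\binom dK$ cells. All of these cells can be non-empty. We prove that, nevertheless, a number of cells \emph{linear} in $d$ always carries almost all of the data. For every encoder and every log-concave distribution of dimension $m$, the diagrams of orders $1,\dots,K$ together use $O_{m,\eps}(dK^m)$ cells outside a set of mass $\eps$. This order is optimal in both $d$ and $K$, and the bound extends to every distribution with a density. The reason is that, for most inputs, the active neurons lie in one of $O_\eps(m)^m\,d/K$ fixed lists of $2K$ neurons, a number which is optimal up to a factor exponential in $m$. As a consequence we determine the accuracy of wide TopK SAEs on data with a density in dimension $m>K$. The optimal squared error has order $d^{-2/(m-K)}$, even if each cell is given its own local PCA decoder, whereas sparse coding with $d$ atoms attains $d^{-2K/(m-K)}$.
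\end{abstract}

\section{Introduction}

Sparse autoencoders (SAEs) are widely used to decompose the activations of a neural network into interpretable features \cite{bricken,gao}. In the TopK architecture \cite{makhzani,gao}, an input is described by the $K$ most active of $d$ neurons. Much of the appeal of this design is combinatorial: $d$ neurons offer $\binom dK$ combinations, so one may hope that a small dictionary will behave like a very large collection of local linear models.

Budd et al.\ \cite{budd} made this picture geometric, working in the spline theory of deep learning \cite{balestriero}. Their Theorem~2.3 identifies the partitions induced by TopK encoders with the $K^\text{th}$-order power diagrams, and writes each of them as an ordinary power diagram with $\binom dK$ cells (see \cite{aurenhammer} for the classical theory). The same binomial coefficient underlies a recent analysis of the expressivity of mixtures of experts \cite{su}. Budd et al.\ also showed that the best piecewise affine autoencoder performs a local principal component analysis (PCA) in each region. They left for future work the optimal autoencoding when decoding vectors are shared between regions, as they are in an SAE.

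How many of the cells can an encoder really use? Computational geometry answers this when every non-empty cell counts. In dimension $m$, Clarkson and Shor \cite{clarkson} bound the number of cells of orders $1,\dots,K$ by
\begin{equation}\label{eq:CS}
O_m\big(d^{\lceil m/2\rceil}K^{\lfloor m/2\rfloor+1}\big),
\end{equation}
and the power of $d$ is attained once $K\ge\lceil m/2\rceil$. Similarly, Matou\v{s}ek's shallow cuttings \cite{shallow} place the active neurons of every input in one of $O_m((d/K)^{\lceil m/2\rceil})$ lists of size $O(K)$. For $m\geq3$, linear bounds are known for Voronoi diagrams of \emph{random} sites \cite{dwyer,blasius}, but a trained encoder is not random. On the side of accuracy, counting $K$-subsets shows that a dictionary needs $\Omega(h^{-(m-K)/K})$ atoms to reach error $h$ \cite{mulayoff,dalili}. One-layer encoders are also known to fall short of exact sparse inference \cite{oneill}, but to our knowledge the effect of the TopK encoder on this exponent has not been determined.

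In this work the encoder is arbitrary, and we weight its cells by the mass of data that they contain. We:
\begin{enumerate}[I.]
\item \emph{Count} the cells that matter. Outside a set of mass $\eps$, the $\binom dK$ cells of \cite[Theorem~2.3]{budd} and the bound \eqref{eq:CS} can both be replaced by $O_{m,\eps}(dK^m)$. For orders $1,\dots,K$ together, this is sharp in $d$ and $K$. (Section~\ref{sec:cells}, proofs in Appendix~\ref{app:geometry})
\item \emph{Localise} the encoder. Outside a set of mass $\eps$, it acts like $O_\eps(m)^m\,d/K$ separate encoders of width $2K$. The powers of $d$ and $K$ and the factor $m^m$ are all necessary. (Section~\ref{sec:lists}, proofs in Appendix~\ref{app:geometry})
\item \emph{Quantify} the accuracy of TopK SAEs. Reaching error $h$ takes width $\Theta(h^{-(m-K)})$, the $K^\text{th}$ power of the counting bound. This loss is caused by the encoder's geometry; sharing the decoding vectors costs only a constant factor. (Section~\ref{sec:accuracy}, proofs in Appendix~\ref{app:accuracy})
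\end{enumerate}

\section{The effective spline geometry of TopK SAEs}\label{sec:geometry}

\subsection{A primer on TopK cells}

An \emph{encoder} of width $d$ consists of $W_\text{enc}\in\RR^{d\times n}$ and $b_\text{enc}\in\RR^d$, or equivalently of the affine functions (\emph{neurons})
\[
\ell_i(x):=(W_\text{enc}x+b_\text{enc})_i,\qquad i\in[d]:=\{1,\dots,d\}.
\]
We say that $i$ \emph{precedes} $j$ at $x$ if $\ell_i(x)>\ell_j(x)$, or if $\ell_i(x)=\ell_j(x)$ and $i<j$. Let $S_k(x)$ be the set of the first $k$ neurons in this order. For $1\le K\le d$, a decoder $W_\text{dec}\in\RR^{n\times d}$, $b_\text{dec}\in\RR^n$ gives the TopK SAE
\[
\hat x:=b_\text{dec}+\sum_{i\in S_K(x)}\ell_i(x)\,W_\text{dec}e_i .
\]
The \emph{cells of order $k$} are the sets $\Omega_S:=\{x:S_k(x)=S\}$ with $|S|=k$, and the SAE is affine on each cell of order $K$. In \cite[Theorem~2.3]{budd} these cells are described by the centroids and weights
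\begin{equation}\label{eq:sites}
\nu_S:=\frac1K\sum_{i\in S}W_\text{enc}^Te_i,\qquad
\beta_S:=\|\nu_S\|_2^2+\frac2K\sum_{i\in S}(b_\text{enc})_i .
\end{equation}
The \emph{power diagram} on a family $\cS$ of $K$-sets assigns $x$ to the $S\in\cS$ minimising
\begin{equation}\label{eq:power}
\|x-\nu_S\|_2^2-\beta_S=\|x\|_2^2-\frac2K\sum_{i\in S}\ell_i(x).
\end{equation}
We break ties in favour of smaller $\sum_{i\in S}i$, and then arbitrarily. When $\cS$ contains all $\binom dK$ sets, the minimiser is $S_K(x)$.

\begin{definition}[Effective number of cells]
Given an encoder and a probability measure $\mu$ on $\RR^n$, let $N_\eps(k)$ be the least number of cells of order $k$ whose union has $\mu$-mass at least $1-\eps$.
\end{definition}

We call $\mu$ \emph{log-concave of dimension $m\geq1$} if it has a log-concave density on an $m$-dimensional affine subspace of $\RR^n$. Examples are Gaussians with covariance of rank $m$ and uniform measures on $m$-dimensional convex bodies. In this section $C$ denotes an absolute constant, and no bound depends on the ambient dimension $n$.

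\subsection{Linearly many cells carry the data}\label{sec:cells}

Our main result needs no general position, incoherence or norm assumption on the encoder.

\begin{theorem}\label{thm:cells}
Let $\mu$ be log-concave of dimension $m$, let $\eps\in(0,\frac12]$, and let $1\le K\le d$.
\begin{enumerate}[i.]
\item For every encoder of width $d$ there is a set $E$ with $\mu(E)\ge1-\eps$ that meets at most
\begin{equation}\label{eq:main}
d\left(\frac{C(m+K)}{\eps^3}\right)^m
\end{equation}
cells of orders $1,\dots,K$ in total. In particular, $\sum_{k=1}^KN_\eps(k)$ is at most \eqref{eq:main}, and on $E$ the TopK partition coincides with a power diagram having at most this many centroids.
\item Conversely, let $\mu$ be uniform on $[0,1]^m$ and let $d\ge2mK$. There is an encoder of width $d$ with
\[
N_{1/2}(k)\ge\frac{dK^{m-1}}{(16m)^{m+1}}\quad\text{for all }\tfrac K2\le k\le K,
\qquad\text{and hence}\qquad
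\sum_{k=1}^KN_{1/2}(k)\ge\frac{dK^m}{2(16m)^{m+1}}.
\]
\end{enumerate}
\end{theorem}

Thus, for fixed $m$, $K$ and $\eps$, all but $O(d)$ of the centroids \eqref{eq:sites} can be deleted while changing the partition only on a set of mass $\eps$. Compared with \eqref{eq:CS}, the saving is a factor of order $(d/K)^{\lceil m/2\rceil-1}$. Log-concavity serves only to make the constant uniform in $\mu$.

\begin{corollary}\label{cor:general}
Let $\mu$ be a finite or countable mixture of distributions, each having a density on an affine subspace of dimension between $1$ and $m$. For each $\eps\in(0,\frac12]$ there is a constant $C_{\mu,\eps}$ such that $\sum_{k=1}^KN_\eps(k)\le C_{\mu,\eps}\,dK^m$ for all $K\le d$ and all encoders of width $d$.
\end{corollary}

This includes every distribution with a density on $\RR^m$. It also includes superposition models \cite{elhage}, in which an input is a combination of at most $m$ linearly independent vectors from a fixed finite dictionary, with coefficients that have a density.

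\begin{nb}\label{nb:necessary}
Neither the exceptional set nor the flatness of the data can be dropped.
\begin{enumerate}[(a)]
\item In dimension $m=2K-1$, all $\binom dK$ cells can have positive Gaussian mass. This is the classical neighbourliness of cyclic polytopes \cite{gale}.
\item For the uniform measure on a product of $K$ circles in $\RR^{2K}$, and $d=qK$ with $q\geq2$, there is an encoder with $(d/K)^K$ equally likely cells.
\end{enumerate}
\end{nb}

\subsection{Wide encoders are unions of narrow ones}\label{sec:lists}

Theorem~\ref{thm:cells} follows from a description of which neurons can be active together.

\begin{definition}[Shortlists]
A family of subsets of $[d]$, called \emph{shortlists}, \emph{covers} the input $x$ if one of its members contains $S_K(x)$.
\end{definition}

If $S_K(x)\subseteq L$, then deleting all neurons outside $L$ changes neither the code of $x$ nor its reconstruction.

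\begin{theorem}\label{thm:lists}
Let $\mu$ be log-concave of dimension $m$, let $\eps\in(0,\frac12]$ and $\eta\in(0,1]$, and let $1\le K\le d$.
\begin{enumerate}[i.]
\item For every encoder of width $d$, a set of mass at least $1-\eps$ is covered by at most
\[
\left(\frac{Cm}{\eps^3\eta^5}\right)^m\frac dK
\]
shortlists, each containing at most $(1+\eta)K$ neurons.
\item Conversely, let $\mu$ be uniform on $[0,1]^m$, and let $K$ and $d/K$ be sufficiently large in terms of $m$ and $\eta$. There is an encoder of width $d$ for which covering mass $\frac12$ requires at least
\[
\frac18\left(\frac m{2\eta}\right)^m\frac dK
\]
such shortlists.
\end{enumerate}
\end{theorem}

Merely mentioning every neuron once takes about $d/K$ shortlists. By Theorem~\ref{thm:lists}, a constant multiple of this number already accounts for the combinations that occur on most of the data.

The proof starts, as in Clarkson and Shor \cite{clarkson}, from a random sample of about $d/K$ neurons. The sample's first-order diagram has about $d/K$ convex cells, and at a typical input its winner has rank about $K$ among all neurons. The classical argument now triangulates these cells, which is where the exponent $\lceil m/2\rceil$ arises. We instead cover most of each cell by copies of itself, shrunk by a factor of order $1/m$. A half-space is hardly more likely to meet a random copy than to contain a random point (Lemma~\ref{lem:homothets}), so few additional neurons overtake the winner anywhere in the copy. This step is in the spirit of cap coverings of convex bodies \cite{barany}, and the copies are chosen by the random covering method that goes back to Rogers \cite{rogers}.

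\section{TopK SAEs, local PCA, and sparse coding}\label{sec:accuracy}

We now compare SAEs with the optimal piecewise affine autoencoders of \cite[Theorem~2.6]{budd}. An SAE is more constrained in two ways: its regions come from a TopK encoder, and its decoding vectors are shared. The following definition separates the two constraints.

\begin{definition}[Optimal losses]
Fix $K$ and let $X\sim\mu$. We consider the infimum of $\EE\|X-G(X)\|_2^2$ over four classes of measurable maps $G$.
\begin{itemize}
\item $\Lsae(d)$: $G$ is a TopK SAE of width $d$.
\item $\Lfree(d)$: for some encoder of width $d$, $G$ maps each cell of order $K$ into its own affine subspace of dimension at most $K$.
\item $\Ldict(d)$: $G(x)=W_\text{dec}z(x)+b_\text{dec}$, where $z(x)\in\RR^d$ is an arbitrary code with at most $K$ non-zero entries.
\item $\Lpca(k)$: for some partition of $\RR^n$ into $k$ arbitrary regions, $G$ maps each region into its own affine subspace of dimension at most $K$.
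\end{itemize}
\end{definition}

In the second and fourth classes, the best $G$ on a given partition is local PCA of rank $K$. Both $\Lfree(d)$ and $\Ldict(d)$ lie between $\Lpca\big(\binom dK\big)$ and $\Lsae(d)$. They turn out to lie at opposite ends of this range.

\begin{theorem}\label{thm:rates}
Let $1\le K<m$. Suppose that $\mu$ has a finite second moment, is concentrated on an $m$-dimensional affine subspace $V$, and is not singular with respect to Lebesgue measure on $V$. Then, as $d\to\infty$,
\begin{align}
\Lsae(d)\asymp\Lfree(d)\asymp\Lpca(d)&\asymp d^{-2/(m-K)},\label{eq:slow}\\
\Ldict(d)\asymp\Lpca\left(\tbinom dK\right)&\asymp d^{-2K/(m-K)},\label{eq:fast}
\end{align}
where $\asymp$ denotes equality up to positive factors bounded in terms of $\mu$ and $K$. The lower bounds hold for every $\mu$ whose restriction to some $m$-dimensional affine subspace is non-singular.
\end{theorem}

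So a TopK SAE of width $d$ is, up to a constant, as accurate as local PCA with $d$ regions, although it may have $\binom dK$ regions. To match the best dictionary of $d$ atoms it needs width of order $d^K$.

\begin{nb}
In \cite[Note~2.7]{budd}, the accuracy that SAEs lose to local PCA is attributed to the sharing of decoding vectors. Theorem~\ref{thm:rates} refines this. If we keep the TopK encoder and remove the sharing, the optimal loss improves by at most a constant factor. If we keep the sharing and remove the encoder, the exponent is multiplied by $K$.
\end{nb}

\begin{nb}
The main new content of Theorem~\ref{thm:rates} is the lower bound on $\Lfree$ and $\Lsae$. The exponent in \eqref{eq:fast} is that of Mulayoff and Michaeli \cite{mulayoff}, whose block-diagonal dictionaries attain it when $K$ divides $m$. We include a proof for all $K<m$.
\end{nb}

\section{Conclusions and limitations}

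We have shown that the power diagram of any TopK encoder has only linearly many cells that matter for a given distribution with a density, and that these cells group into about $d/K$ narrow encoders. This determines how the optimal reconstruction error scales with width. The results of Section~\ref{sec:geometry} concern only the ordering of affine functions, so they apply unchanged to linear Top-$K$ routers in mixtures of experts.

Several limitations remain. The constants grow like $m^m$, as they must in Theorem~\ref{thm:lists}. Our bounds are therefore informative for low-dimensional features, and not for data filling thousands of dimensions at present-day widths. We have not optimised the dependence on $\eps$ and $\eta$. Theorem~\ref{thm:cells} is sharp for the sum over orders, and so gives the optimal $O(dK^{m-1})$ for most orders $k\le K$. For one prescribed order it leaves a gap between $dK^{m-1}$ and $dK^m$; by Theorem~\ref{thm:lists}, any bound on the number of cells of encoders of width $2K$ (the halving set problem) transfers to this question. Finally, Note~\ref{nb:necessary}(b) shows that curved data can support many more cells, and it would be interesting to know how their number depends on the manifold.

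\appendix

\section{Proofs in Section~\ref{sec:geometry}}\label{app:geometry}

Neurons remain affine when restricted to an affine subspace, so in proving the two theorems we take $n=m$. A \emph{convex body} is a compact convex set with non-empty interior. We use two textbook facts \cite[Chapters~6 and~12]{lectures}.
\begin{itemize}
\item At most $s$ hyperplanes divide $\RR^{D}$ into at most $\sum_{i=0}^D\binom si$ open regions. This sum is at most $2^s$, and it is at most $(es/D)^D$ when $s\ge D$.
\item (Brunn--Minkowski.) Non-empty compact sets $A,B\subset\RR^m$ satisfy $\vol(A+B)^{1/m}\ge\vol(A)^{1/m}+\vol(B)^{1/m}$.
\end{itemize}

\subsection{Shortlists on a convex body}

\begin{lemma}\label{lem:homothets}
Let $P\subset\RR^m$ be a convex body, let $t\in(0,1)$, and put $\theta:=(1-t)^m$. For $z,y\in P$ define
\[
Q_z:=(1-t)z+tP\subseteq P,\qquad w_P(z,y):=\frac{\theta\,\mathbf 1\{y\in Q_z\}}{t^m\vol P}.
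\]
\begin{enumerate}[(a)]
\item If $H$ is an open or closed half-space, or is $\emptyset$ or $\RR^m$, then
\[
\theta\vol\{z\in P:Q_z\cap H\ne\emptyset\}\le\vol(P\cap H).
\]
\item We have $\int_Pw_P(z,y)\,dy=\theta$ for every $z\in P$, and $\int_Pw_P(z,y)\,dz\le1$ for every $y\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cases $\emptyset$ and $\RR^m$ are trivial. Otherwise $H$ is $\{y:u^Ty>c\}$ or $\{y:u^Ty\ge c\}$. Let $v$ maximise $u^Tv$ over $P$. Then $Q_z$ meets $H$ if and only if $(1-t)z+tv\in H$. So the map $z\mapsto(1-t)z+tv$, which multiplies volumes by $\theta$, sends the set in question into $P\cap H$.

(b) The set $Q_z$ has volume $t^m\vol P$. The set of $z$ with $y\in Q_z$ is contained in $(y-tP)/(1-t)$, which has volume $t^m\vol(P)/\theta$.
\end{proof}

\begin{theorem}\label{thm:body}
Let $\mu$ be uniform on a convex body $D\subset\RR^m$, let $\eps,\eta\in(0,1]$, and put $\delta:=(\eps\eta^2/832)^2$. For every encoder of width $d\ge K$, a set of mass at least $1-\eps$ is covered by at most
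\[
M:=\left\lceil\frac{8\log(2/\eps)}{\eta}\left(\frac m\delta\right)^m\frac dK\right\rceil
\]
shortlists of size at most $(1+\eta)K$.
\end{theorem}

\begin{proof}
If $d\le(1+\eta)K$, the single shortlist $[d]$ suffices, so assume otherwise. Put $p:=1/(4K)$, $t:=\delta/m$ and $\theta:=(1-t)^m\ge1-\delta$.

\emph{Step 1: candidate shortlists.}
Let $A_j(y)$ consist of $j$ and the neurons that precede $j$ at $y$. Thus $A_j(y)\supseteq S_K(y)$ whenever $|A_j(y)|\ge K$. For $j\in R\subseteq[d]$, let $P_{R,j}$ be the closure of the convex set
\[
\{y\in D: j\text{ is the first element of $R$ at }y\}.
\]
We discard the pairs $(R,j)$ for which this set has volume zero, and we ignore the null set of points lying in a discarded set. For each non-empty $R$, the remaining $P_{R,j}$ are convex bodies which partition $D$ up to a null set. For $z\in P:=P_{R,j}$, with $Q_z$ as in Lemma~\ref{lem:homothets}, define
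\[
L_{R,j}(z):=\bigcup_{y\in Q_z}A_j(y).
\]
For each $i$, the set $H_i:=\{y\in\RR^m:i\in A_j(y)\}$ is a half-space, $\emptyset$ or $\RR^m$, and $i\in L_{R,j}(z)$ exactly when $Q_z$ meets $H_i$. Summing Lemma~\ref{lem:homothets}(a) over $i$ gives
\begin{equation}\label{eq:listsize}
\theta\int_P|L_{R,j}(z)|\,dz\le\int_P|A_j(y)|\,dy.
\end{equation}

\emph{Step 2: a random sample of neurons.}
Let $R$ contain each neuron independently with probability $p$, and let $Y\sim\mu$ be independent of $R$. If $R\neq\emptyset$, let $J$ be the first element of $R$ at $Y$, and let $r:=|A_J(Y)|$ be its rank. If $R=\emptyset$, let $r:=0$. For every $y$,
\[
\PP(r=k\mid Y=y)=p(1-p)^{k-1}\qquad(1\le k\le d).
\]
Hence $\EE r^2\le2/p^2=32K^2$. The interval $[K,K+\eta K/2]$ contains at least $\eta K/2$ integers. All are at most $\min(d,2K)$, so each has probability at least $p(1-2Kp)=1/(8K)$. Therefore
\begin{equation}\label{eq:window}
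\PP\left(K\le r\le K+\eta K/2\mid Y=y\right)\ge\eta/16\qquad\text{for every }y.
\end{equation}

\emph{Step 3: a random shortlist for $Y$.}
Suppose $R\ne\emptyset$, and write $P=P_{R,J}$. By Lemma~\ref{lem:homothets}(b), $w_P(\cdot,Y)$ is a sub-probability density on $P$. We attempt to draw a point $Z$ from it, and the attempt fails with the remaining probability. Let $G$ be the event that $R\ne\emptyset$ and the attempt succeeds, and $F$ the event that $R\neq\emptyset$ and it fails. On $G$ put $L:=L_{R,J}(Z)$. Since $Y\in Q_Z$, we have $A_J(Y)\subseteq L$ on $G$.

Given $(R,J)$, the point $Y$ is uniform on $P$. By Lemma~\ref{lem:homothets}(b), $Z$ then has the constant sub-probability density $\theta/\vol P$. It follows that $\PP(F)\le1-\theta\le\delta$ and, by \eqref{eq:listsize}, that $\EE[|L|\mathbf 1_G]\le\EE r$. Define the excess $\Delta:=|L|-r$ on $G$ and $\Delta:=0$ elsewhere. Then $\Delta\ge0$, and by Cauchy--Schwarz
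\[
\EE\Delta\le\EE r-\EE[r\mathbf 1_G]=\EE[r\mathbf 1_F]\le\sqrt{32K^2\delta}\le6K\sqrt\delta .
\]
By Markov's inequality, the event $B:=F\cup\{\Delta>\eta K/2\}$ satisfies
\[
\PP(B)\le\delta+\frac{12\sqrt\delta}\eta\le\frac{13\sqrt\delta}\eta=\frac{\eps\eta}{64}.
\]
Call $y$ \emph{good} if $\PP(B\mid Y=y)\le\eta/32$. By Markov's inequality again, the good points have mass at least $1-\eps/2$.

Let $\cA_y$ be the family of subsets of $[d]$ that contain $S_K(y)$ and have size at most $(1+\eta)K$. If the event in \eqref{eq:window} occurs and $B$ does not, then $G$ occurs and $L\in\cA_Y$. Hence
\begin{equation}\label{eq:good}
\PP(G\text{ and }L\in\cA_y\mid Y=y)\ge\eta/32\qquad\text{for every good }y.
\end{equation}

\emph{Step 4: removing the dependence on $Y$.}
For a family $\cA$ of subsets of $[d]$, define
\[
\pi(\cA):=\EE_R\sum_{j}\frac{\vol\{z\in P_{R,j}:L_{R,j}(z)\in\cA\}}{\vol P_{R,j}},
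\]
where the sum runs over the $j\in R$ that were not discarded. This is a non-zero measure of total mass at most $\EE|R|=d/(4K)$, and it does not depend on $y$. Since $w_P\le t^{-m}/\vol P$, the probability in \eqref{eq:good} is at most $t^{-m}\pi(\cA_y)$. So for good $y$, a set drawn from the normalisation of $\pi$ lies in $\cA_y$ with probability at least $\eta t^mK/(8d)$.

Draw $M$ such sets independently, and keep those of size at most $(1+\eta)K$. A good point is left uncovered with probability at most $\exp(-M\eta t^mK/(8d))\le\eps/2$. The expected uncovered mass is therefore at most $\eps$, and some outcome of the draws gives the required family.
\end{proof}

\subsection{Shortlists for log-concave data}

\begin{proof}[Proof of Theorem~\ref{thm:lists}(i)]
Let $f$ be the upper semicontinuous version of the density. It attains its maximum $f_0$ at some point $x_0$, and the sets $D_s:=\{f\ge2^{-s}f_0\}$, $s=1,2,\dots$, are convex bodies. Log-concavity gives $\sqrt{f_0f(x)}\le f((x+x_0)/2)$, so $\int\sqrt{f_0f}\le2^m$. Outside $D_s$ we have $f\le2^{-s/2}\sqrt{f_0f}$. Hence $\mu(D_s^c)\le2^{m-s/2}$, which is at most $\eps/2$ for
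\[
s=s_0:=\lceil2m+2\log_2(2/\eps)\rceil .
\]

Apply Theorem~\ref{thm:body} to each of $D_1,\dots,D_{s_0}$, with $\eps/8$ in place of $\eps$, and take the union of the resulting families. For $x\in D_{s_0}$, let $s(x)$ be the least $s\ge1$ with $x\in D_s$, so that $2^{-s(x)}f_0\le f(x)\le2^{1-s(x)}f_0$. The uncovered part of $D_{s_0}$ has mass at most
\[
\sum_{s=1}^{s_0}2^{1-s}f_0\cdot\frac\eps8\vol D_s
=\frac\eps8\int_{D_{s_0}}\sum_{s=s(x)}^{s_0}2^{1-s}f_0\,dx
\le\frac\eps8\int4f=\frac\eps2 .
\]
So mass at least $1-\eps$ is covered. For absolute constants $C_1,C_2$, the number of shortlists is at most
\[
\frac{C_1m\log^2(16/\eps)}{\eta}\left(\frac{C_1m}{\eps^2\eta^4}\right)^m\frac dK
\le\frac{C_2m}{\eps\eta}\left(\frac{C_1m}{\eps^2\eta^4}\right)^m\frac dK .
\]
Taking $C_2\geq1$, we have $C_2m/(\eps\eta)\le(2C_2/(\eps\eta))^m$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}(ii)]
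Let $\rho$ be the radius of a Euclidean ball of volume $K$ in $\RR^m$, and let $q:=\lfloor d^{1/m}\rfloor$. If $K$ and $d/K$ are large enough, then
\[
\rho>m^{3/2}/\eta,\qquad q\ge8m\rho,\qquad q^m\ge d/2\ge K.
\]
After rescaling, $\mu$ is uniform on $[0,q]^m$. Divide this cube into closed unit cubes $U_i$ with centres $c_i$, and take $\ell_i(x):=c_i^Tx-\frac12\|c_i\|_2^2$. Let the remaining $d-q^m$ neurons be constants smaller than all of these on the cube. Then $S_K(x)$ consists of $K$ centres nearest to $x$. The inner cube $I:=[\rho,q-\rho]^m$ has mass at least $1-2m\rho/q\ge\frac34$.

Write $B(x,\rho)$ for a closed ball. If $\|c_i-x\|_2\le\rho-\sqrt m/2$, then $U_i\subseteq B(x,\rho)$. There are thus at most $K$ such centres, and so all of them belong to $S_K(x)$. For $x\in I$, their cubes cover $B(x,\rho-\sqrt m)$. Given a shortlist $L$, let $E_L$ be the closure of $\{x\in I:S_K(x)\subseteq L\}$. We have shown that
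\[
E_L+B(0,\rho-\sqrt m)\subseteq\bigcup_{i\in L}U_i .
\]
If $E_L\ne\emptyset$ and $|L|\le(1+\eta)K$, the Brunn--Minkowski inequality gives
\[
\vol(E_L)^{1/m}+K^{1/m}\left(1-\frac{\sqrt m}\rho\right)\le\big((1+\eta)K\big)^{1/m}\le K^{1/m}\left(1+\frac\eta m\right).
\]
Hence $\vol E_L\le K(2\eta/m)^m$. A family that covers mass $\frac12$ covers a subset of $I$ of volume at least $q^m/4\ge d/8$, and the bound follows.
\end{proof}

\subsection{Counting cells}

\begin{proof}[Proof of Theorem~\ref{thm:cells}(i)]
Apply Theorem~\ref{thm:lists}(i) with $\eta=1$, and let $E$ be the covered set. If $S_K(x)\subseteq L$ and $k\le K$, then $S_k(x)$ is an initial segment of $L$ in the order at $x$. We count the subsets of $L$ that are initial segments at some point.

Choose one witness point for each such subset, and replace each $\ell_i$ by $\ell_i-i\kappa$. For small $\kappa>0$, this preserves the order at all the witnesses and removes all ties there. Each of the subsets then has the form $\{i\in L:\ell_i(x)-i\kappa>\tau\}$, for a point $(x,\tau)\in\RR^{m+1}$ on none of the hyperplanes $\{\ell_i(x)-i\kappa=\tau\}$, $i\in L$. Different subsets correspond to different regions of this arrangement of at most $2K$ hyperplanes. Their number is therefore at most $(2eK/(m+1))^{m+1}$ if $2K\ge m+1$, and at most $2^m$ otherwise.

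Multiplying by the number $(Cm/\eps^3)^md/K$ of shortlists, we find that $E$ meets at most
\[
d\,(2e)^{m+1}(CK/\eps^3)^m\qquad\text{or}\qquad d\,(2Cm/\eps^3)^m
\]
cells, respectively. Both are bounded by \eqref{eq:main} after enlarging $C$.

Finally, let $\cS:=\{S_K(x):x\in E\}$. For $x\in E$, the set $S_K(x)$ belongs to $\cS$. It minimises \eqref{eq:power} over all $K$-sets, and it is the unique minimiser with the smallest index sum. So the power diagram on $\cS$ assigns $x$ to $S_K(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}(ii)]
Let $q:=\lfloor d/(2mK)\rfloor\ge d/(4mK)$ and $h:=K/(16m)$. After an affine change of variables, $\mu$ is uniform on the box formed by the cubes $U_g:=c_g+[-h,h]^m$, where $c_g:=2hg\,e_1$ and $g\in[q]$. To the cube $U_g$ we attach the group of $2mK$ neurons
\[
\Lambda\left(c_g^Tx-\tfrac12\|c_g\|_2^2\right)+\sigma(x-c_g)_a-s,
\qquad a\in[m],\ \sigma\in\{-1,1\},\ s\in[K].
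\]
Any remaining neurons are constants smaller than all of these on the box. In the interior of $U_g$, the coefficient of $\Lambda$ is strictly largest for group $g$. So for large $\Lambda$ there is a set $I$ of mass at least $\frac34$ such that, at each $x\in I\cap U_g$, group $g$ precedes all other neurons.

Fix $k$ with $K/2\le k\le K$. We claim that each cell of order $k$ meets $I$ in mass at most $1/(qh^m)$. For $x\in I$, the set $S_k(x)$ determines the cube $U_g$ containing $x$. This bounds the mass by $1/q$ and proves the claim when $h\le1$.

Suppose that $h>1$ and $x\in I\cap U_g$. For each of the $2m$ types $\alpha=(a,\sigma)$, let $v_\alpha:=\sigma(x-c_g)_a\in[-h,h]$, and let $n_\alpha$ be the number of neurons of type $\alpha$ in $S_k(x)$. These are the neurons with $s\le n_\alpha$. Comparing a selected neuron with an unselected one gives
\begin{equation}\label{eq:balance}
v_\alpha-n_\alpha\ge v_\beta-n_\beta-1\qquad\text{whenever }n_\alpha\ge1\text{ and }n_\beta<K .
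\end{equation}
Some type has $n_\alpha\ge k/(2m)\ge4h$. By \eqref{eq:balance}, every $\beta$ has $n_\beta=K$ or $n_\beta\ge4h-2h-1\ge1$. So all the $n_\beta$ are positive. They sum to $k\le K$ and there are at least two of them, so all are less than $K$. We may thus apply \eqref{eq:balance} to the types $(a,1)$ and $(a,-1)$ in both orders, which gives
\[
\big|2(x-c_g)_a-(n_{(a,1)}-n_{(a,-1)})\big|\le1\qquad(a\in[m]).
\]
Hence $S_k(x)$ confines $x$ to a cube of side $1$, which has mass at most $1/(q(2h)^m)$. This proves the claim.

Cells of total mass at least $\frac12$ meet $I$ in mass at least $\frac14$. Therefore $N_{1/2}(k)\ge qh^m/4\ge dK^{m-1}/(16m)^{m+1}$. There are at least $K/2$ admissible values of $k$, which gives the bound on the sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Keep finitely many components of the mixture, and truncate the height and the support of their densities. This gives $\mu\le\mu'+\Lambda\sum_{j=1}^J\lambda_j$, where $\mu'$ has mass at most $\eps/2$ and each $\lambda_j$ is the uniform distribution on a ball of dimension at most $m$. Here $\Lambda\ge1$ and $J$ depend only on $\mu$ and $\eps$. Apply Theorem~\ref{thm:cells}(i) to each $\lambda_j$, with $\eps/(2\Lambda J)$ in place of $\eps$. The union of the resulting sets $E$ has $\mu$-mass at least $1-\eps$ and meets at most $C_{\mu,\eps}\,dK^m$ cells of orders $1,\dots,K$.
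\end{proof}

\begin{proof}[Proof of Note~\ref{nb:necessary}]
(a) Take $\ell_i(x):=-i^{2K}-\sum_{a=1}^{2K-1}x_ai^a$. Given a $K$-set $S$, let $x_a$ be the coefficient of $u^a$ in $g(u):=\prod_{s\in S}(u-s)^2$. Then $\ell_i(x)=g(0)-g(i)$, which is strictly larger for $i\in S$ than for $i\notin S$. So $\Omega_S$ contains a neighbourhood of $x$.

(b) Write $x=(\cos\phi_a,\sin\phi_a)_{a\in[K]}$. The functions $\cos(\phi_a-2\pi s/q)-\cos(\pi/q)$, for $a\in[K]$ and $s\in[q]$, are affine in $x$. Almost surely, exactly one of them is positive for each $a$. These $K$ neurons form $S_K(x)$, and their indices $s$ are independent and uniform on $[q]$.
\end{proof}

\section{Proofs in Section~\ref{sec:accuracy}}\label{app:accuracy}

In this appendix $\gamma:=m-K\ge1$. The positive constants $c$ and $C$ depend only on $\mu$ and $K$, and may change from line to line. We first construct the dictionaries.

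\begin{lemma}\label{lem:dict}
If $\mu$ is a probability measure on $\RR^m$ with a finite second moment, then $\Ldict(d)\le Cd^{-2K/\gamma}$ for large $d$.
\end{lemma}

\begin{proof}
Let $q$ be large. Take the random atoms $(e_k,u_{k,i})\in\RR^K\times\RR^\gamma$, for $k\in[K]$ and $i\in[q]$, where the $u_{k,i}$ are independent and uniform on $[-1,1]^\gamma$. Fix
\[
x=(t,y)\in U:=[1,2]^K\times[-\tfrac14,\tfrac14]^\gamma
\]
and $0<h\le\frac14$. Call $(i_1,\dots,i_K)\in[q]^K$ a \emph{hit} if $\|\sum_kt_ku_{k,i_k}-y\|_\infty\le h$. A hit gives a $K$-sparse approximation of $x$, with coefficients $t_k$ and error at most $h$ in the supremum norm.

Let $p$ be the probability that a given tuple is a hit. Conditionally on all but one of its atoms, the probability is at most $h^\gamma$. Also $p\ge ch^\gamma$. Indeed, with probability at least $c$ we have $\|u_{k,i_k}\|_\infty\le1/(4K)$ for all $k\ge2$, and then the successful values of $u_{1,i_1}$ form a cube of side at least $h$ inside $[-1,1]^\gamma$.

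Tuples with no common atom are independent. There are at most $Kq^{2K-1}$ ordered pairs of distinct tuples with a common atom, and for each such pair both are hits with probability at most $ph^\gamma$. By Chebyshev's inequality,
\[
\PP(\text{no hit})\le\frac{q^Kp+Kq^{2K-1}ph^\gamma}{(q^Kp)^2}\le C\left(\frac1{q^Kh^\gamma}+\frac1q\right).
\]
Put $h_0:=q^{-K/\gamma}$. For $h_0\le h\le\frac14$ the right-hand side is at most $C(h_0/h+1/q)$.

Now use $T:=2K+1$ independent copies of this dictionary, and let $\xi$ be the least supremum-norm error among all their tuples. Always $\xi\le2K+1$, and
\[
\PP(\xi>h)\le C\big((h_0/h)^T+q^{-T}\big)\qquad(h_0\le h\le2K+1),
\]
where the case $h>\frac14$ follows from $h=\frac14$ by monotonicity. Since $T\ge3$ and $q^{-T}\le h_0^2$, integration gives $\EE\xi^2\le Ch_0^2$, uniformly in $x\in U$.

By compactness, finitely many images of the interior of $U$ under invertible linear maps cover the unit sphere of $\RR^m$. Apply each of these maps to all of the atoms. By homogeneity, we obtain a random dictionary of at most $Cq$ atoms whose best $K$-sparse approximation of any $x\in\RR^m$ has expected squared error at most $Ch_0^2\|x\|_2^2$. By Fubini's theorem, some realisation has loss at most $Cq^{-2K/\gamma}$. Finally, take $q=\lfloor d/C\rfloor$ and pad the dictionary with zero atoms.
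\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Lower bounds.}
We use only that the restriction of $\mu$ to $V$ is non-singular. This gives a ball in $V$ with uniform distribution $\lambda$, a constant $\Lambda\geq1$, and a measure $\mu_0$ of mass $a>0$, such that $\mu_0\le\mu$ and $\mu_0\le\Lambda\lambda$.

Let $A\subset\RR^n$ be an affine subspace of dimension at most $K$. A point of $V$ within distance $h$ of $A$ is also within distance $h$ of the orthogonal projection of $A$ onto $V$. These points therefore have $\mu_0$-mass at most $Ch^\gamma$. It follows that, for any $k$ such subspaces,
\begin{equation}\label{eq:tubes}
\mu_0\big\{x:\ x\text{ is within distance }ck^{-1/\gamma}\text{ of one of them}\big\}\le a/4 .
\end{equation}
Hence $\Lpca(k)\ge ck^{-2/\gamma}$. The reconstructions from a dictionary lie in $\binom dK$ such subspaces, so $\Ldict(d)\ge\Lpca\big(\binom dK\big)\ge cd^{-2K/\gamma}$.

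Now take any encoder of width $d$, and any map $G$ as in the definition of $\Lfree(d)$. Apply Theorem~\ref{thm:cells}(i) to $\lambda$ with $\eps=a/(4\Lambda)$. This gives $k\le Cd$ cells of order $K$ whose complement has $\mu_0$-mass at most $a/4$, with $C$ independent of the encoder. The map $G$ sends these cells into $k$ affine subspaces of dimension at most $K$. By \eqref{eq:tubes}, $\|x-G(x)\|_2\ge cd^{-1/\gamma}$ on a set of $\mu_0$-mass at least $a/2$. Therefore
\[
\Lsae(d)\ge\Lfree(d)\ge cd^{-2/\gamma}.
\]

\emph{Upper bounds.}
An affine isometry between $V$ and $\RR^m$ can be absorbed into the parameters, so we take $V=\RR^m$. Write $x=(x_1,\dots,x_{K-1},y)$ with $y\in\RR^{\gamma+1}$. For large $d$, choose $d-K+1$ unit vectors $u_i\in\RR^{\gamma+1}$ such that every unit vector makes an angle at most $\phi:=Cd^{-1/\gamma}<\pi/2$ with one of them. Every $x$ is then within distance $\phi\|x\|_2$ of one of the $K$-dimensional subspaces $\RR^{K-1}\times\RR u_i$. Hence $\Lpca(d)\le Cd^{-2/\gamma}$.

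We realise this approximation by a TopK SAE. Let $b>0$. For $j=1,\dots,K-1$ take the neuron $x_j+b$ with decoding vector $e_j$. For each $i$ take the neuron $u_i^Ty$ with decoding vector $(0,u_i)$. Set $b_\text{dec}:=-b\sum_{j<K}e_j$.

If $\|x\|_2<b/2$, the first $K-1$ neurons exceed $b/2$ and the others are less than $b/2$. The last active neuron is then one maximising $u_i^Ty$, and so
\[
\|x-\hat x\|_2=\|y-(u_i^Ty)u_i\|_2\le\phi\|x\|_2 .
\]
If $\|x\|_2\ge b/2$, then $\|\hat x\|_2\le K(\|x\|_2+b)+Kb\le5K\|x\|_2$. Consequently
\[
\Lsae(d)\le\phi^2\,\EE\|X\|_2^2+(5K+1)^2\,\EE\big[\|X\|_2^2\,\mathbf 1\{\|X\|_2\ge b/2\}\big].
\]
Letting $b\to\infty$ gives $\Lsae(d)\le Cd^{-2/\gamma}$, which completes the proof of \eqref{eq:slow}. Lemma~\ref{lem:dict} completes the proof of \eqref{eq:fast}.
\end{proof}

\end{document}
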